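# Random regular graphs asymptotically minimise the expected maximum of the Gaussian free field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartung, Klippel and Mönch proved that the maximum of the zero-average Gaussian free field on a random $r$-regular graph with $N$ vertices has Gumbel fluctuations on the scale $(\log N)^{-1/2}$. For fixed $r\ge3$, we show that its expectation is minimal, up to $o((\log N)^{-1/2})$, among all connected unweighted graphs with as many vertices and edges. No regularity or expansion is assumed. With $k\le N$ additional edges, the largest possible gain on the Gumbel scale is of order $s+s^2$, up to $o(1)$, where $s=k\sqrt{\log N}/N$. The same estimates show that the random regular graph minimises the cover time to leading order, and that graphs of slightly larger average degree take longer to cover. For weighted graphs of given total conductance, we find the optimal leading constant of the expected maximum for every real average degree $d\ge2$. The random $r$-regular graph attains it exactly when $r\ge4$.

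## 1. Introduction and main results

The extremes of the Gaussian free field (GFF) are understood on several graphs where its variance is bounded: see [1] for $\mathbb Z^d$ with $d\ge3$, [3] for the corresponding tori, and Hartung, Klippel and Mönch [8] for random regular graphs. Each of these results concerns a prescribed graph. Here we let the graph vary, and ask how far the maximum found in [8] can be lowered by rearranging the edges or by adding some.

The closest earlier work is that of Johnson and Walters [9]. They minimise the average effective resistance, or equivalently the average variance of the zero-average GFF, at a given average degree $d$. They prove asymptotic lower bounds such as $2/(d-1)$ and show that the optimum is convex in $d$. They also show that random cubic graphs are not optimal: the value $4/3$ can be lowered below $1.2908$. The maximum behaves differently in both of the last two respects. For the cover time, Feige [5] proved the universal lower bound $(1-o(1))N\log N$. Cooper and Frieze [2] obtained $(1+o(1))\frac{r-1}{r-2}N\log N$ for random $r$-regular graphs, and Hartung and Klippel [7] recently identified the Gumbel fluctuations.

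Throughout, graphs are finite, connected and loopless. Parallel edges are allowed and counted with multiplicity, although our examples are simple. Let $G=(V,E)$ have $N$ vertices and combinatorial Laplacian $L$. The zero-average GFF $\Psi$ is the centred Gaussian field whose covariance is the pseudo-inverse $L^+$. Its expected maximum is unchanged if the field is instead pinned at a vertex. Fix an integer $r\ge3$ and put

$$R=\frac{r-1}{r(r-2)},\qquad a_N=\sqrt{2\log N}-\frac{\log\log N+\log 4\pi}{2\sqrt{2\log N}},\qquad b_N=a_N^{-1},$$

$$M(G)=\frac{R^{-1/2}\max_x\Psi(x)-a_N}{b_N}.$$

On an $r$-regular graph, the field of [8] is $\sqrt r\,\Psi$ and its rescaled maximum is $M(G)$. For the uniform random $r$-regular graph $\mathcal G_N$, Theorem 1.1 of [8] shows that $M(\mathcal G_N)$ converges to the standard Gumbel law, whose mean is Euler's constant $\gamma$. Below, $\mathbb E$ never averages over the graph.

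**Theorem 1.1 (Smallest expected maximum).** *Let $r\ge3$. There are constants $c,C>0$, depending only on $r$, such that as $N\to\infty$ through even integers, uniformly in $0\le k\le N$,*

$$\gamma-C(s+s^2)-o(1)\ \le\ \min_G\mathbb E M(G)\ \le\ \gamma-c(s+s^2)+o(1),\qquad s=\frac{k\sqrt{\log N}}N .$$

*The minimum is over all connected graphs with $N$ vertices and at most $rN/2+k$ edges. Moreover, $\mathbb EM(\mathcal G_N)\to\gamma$ in probability.*

Thus no rearrangement of the edges lowers the expectation in [8], even on the scale of the fluctuations. The random regular graph stays optimal on this scale if and only if $k=o(N/\sqrt{\log N})$. For $k=\delta N$ with $\delta\in(0,1]$ fixed, the smallest expected maximum is $(1-\Theta(\delta^2))\sqrt{2R\log N}$, so the extra edges give no gain linear in $\delta$. We do not determine the best constants $c,C$.

This quadratic gain has a consequence for the cover time $t_{\rm cov}(G)$, the expected time for simple random walk to visit every vertex from the worst starting point.

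**Theorem 1.2 (Cover time).** *Let $r\ge3$. There are $\delta_1,C>0$, depending only on $r$, such that for large $N$ every connected graph with $N$ vertices and exactly $rN/2+k$ edges, $0\le k\le\delta_1N$, satisfies*

$$t_{\rm cov}(G)\ge\frac{r-1}{r-2}\Big(N+\frac kr\Big)\log N-CN\log\log N .$$

By [2], the leading term is sharp for $k=0$. Applying [2] also in degree $r+1$, we see that the smallest cover time is not monotone in the number of edges.

Finally, we allow conductances $c_e>0$ and use the weighted Laplacian. We normalise by $\sum_ec_e=N/2$, so that equal weights on a regular graph give exactly the field of [8]. Let $\kappa$ be the piecewise linear function on $[2,\infty)$ with nodes

$$\kappa(2)=2,\qquad \kappa(j)=\frac{j-1}{j-2}\quad(j=4,5,6,\dots).$$

**Theorem 1.3 (Weighted graphs).** *For each fixed real $d\ge2$, the infimum of $\mathbb E\max\Psi$ over normalised connected weighted graphs with $N$ vertices and at most $dN/2$ edges is $(1+o(1))\sqrt{2\kappa(d)\log N}$.*

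For $r\ge4$, weights therefore cannot improve the leading constant of [8]. For $r=3$ they can, since $\kappa(3)=7/4<2$.

The proof of Theorem 1.1 has three parts.

1. Section 2 bounds the expected maximum from below using only the diagonal of a massive Green function. The mass takes the place of the spectral gap used in [8].
2. Section 3 constructs graphs that use the extra edges efficiently.
3. Section 4.1 shows that a graph with few large variances must have nearly the tree variance at most vertices. The proof combines a stability argument based on Foster's identity [6] with an exponential test function, as in Nilli's proof of the Alon–Boppana bound [12].

The three theorems are proved in Sections 4.2–4.4.

## 2. A Gaussian comparison principle for expected maxima

Constants $c,C>0$ depend only on $r$ and may change from line to line, and $N$ is large. We write

$$q=r-1,\quad\rho=1/q,\quad\beta=\log N,\quad m=\beta^{-2},\quad\eta=\beta^{-3/4}.$$

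Note that $R=\rho/(1-\rho^2)\le2/3$ and $rR(1-\rho)=1$.

Let $g=(L+mI)^{-1}$ and $v_x=g(x,x)$. This is the Green function of the walk with generator $-L$, killed at rate $m$. Hence

$$0<g(x,y)<v_x\quad(y\ne x),\qquad\sum_yg(x,y)=1/m. \tag{2.1}$$

Since $L^+\ge g$ as quadratic forms on vectors of sum zero, the effective resistance satisfies

$$\mathcal R(x,y)=\mathbb E(\Psi(x)-\Psi(y))^2\ge v_x+v_y-2g(x,y). \tag{2.2}$$

Let $\xi_i$ be independent standard Gaussians and $\alpha_n=\mathbb E\max_{i\le n}\xi_i$. Classically, $\alpha_n\le\sqrt{2\log n}$ and $\alpha_n=a_n+(\gamma+o(1))b_n$. Consequently

$$a_N(\alpha_n-a_N)=\gamma+\log(n/N)+o(1)\quad\text{uniformly for }N\beta^{-5}\le n\le N. \tag{2.3}$$

For fixed $a,t\in\mathbb R$, the Gaussian tail asymptotics give

$$N\,\mathbb P(\sigma\xi_1>a_N+tb_N)\to e^{-t-a}\quad\text{if }\sigma^2=1-(a+o(1))/\beta. \tag{2.4}$$

**Theorem 2.1.** *There is $\varepsilon_0=\varepsilon_0(r)>0$ with the following property. Let $G$ be unweighted and let $A\subset V$ satisfy $|A|\ge N/2$. Suppose that each $x\in A$ has degree at most $r$ and $R\sigma_x^2\le v_x\le1$, where $\sigma_x\in[1-\varepsilon_0,1]$. If $\bar\sigma$ is the average of $\sigma_x$ over $A$, then*

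$$\mathbb E\max\Psi\ge\sqrt R\,\bar\sigma\,\alpha_{|A|}-N^{-c}.$$

We use three standard facts about centred Gaussian vectors.

- *Sudakov–Fernique.* If $\mathbb E(X_i-X_j)^2\ge\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X\ge\mathbb E\max Y$.
- *Slepian.* If $Y$ has nonnegative covariances, then $\mathbb P(Y_i\le u_i\ \forall i)\ge\prod_i\mathbb P(Y_i\le u_i)$.
- *Normal comparison* [10, Theorem 4.2.1]. If $Y$ has unit variances and correlations $0\le\chi_{ij}\le\chi_*<1$, the two sides of Slepian's inequality differ by at most
$$C(\chi_*)\sum_{i<j}\chi_{ij}\exp\Big(-\frac{u_i^2+u_j^2}{2(1+\chi_{ij})}\Big).$$

*Proof of Theorem 2.1.* Let $\Phi$ be centred Gaussian with covariance $g$. By (2.2) and Sudakov–Fernique, $\mathbb E\max\Psi\ge\mathbb E\max_A\Phi$. For $x\in A$ put $Y_x=\Phi_x/\sqrt{v_x}$, with correlations $\chi_{xy}$.

Given all other coordinates, $\Phi_x$ has variance $1/(\deg x+m)\ge1/(r+1)$. Hence $v_x(1-\chi_{xy}^2)\ge1/(r+1)$ for $y\ne x$. Together with (2.1), this gives

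$$0\le\chi_{xy}\le\chi_*:=\sqrt{r/(r+1)}\quad(y\neq x),\qquad\sum_{y\in A}\chi_{xy}\le(r+1)\beta^2.$$

Choose $\varepsilon_0\in(0,1/2)$ with $2(1-2\varepsilon_0)^2>1+\chi_*$, and set $u_0=(1-2\varepsilon_0)\sqrt{2\beta}$. Let $X=\max_A\sigma_xY_x$ and $X'=\max_A\sigma_x\xi_x$. Normal comparison at the levels $u/\sigma_x\ge u$ yields

$$\mathbb P(X\le u)\le\mathbb P(X'\le u)+CN\beta^2e^{-u^2/(1+\chi_*)},\qquad u\ge u_0.$$

The error term at $u_0$ and its integral over $[u_0,\infty)$ are both at most $N^{-c}$. Also,

$$\mathbb P(X'\le u_0)\le\mathbb P\big(\xi_1\le u_0/(1-\varepsilon_0)\big)^{N/2}\le e^{-N^c}.$$

Thus $\mathbb P(X\le u_0)\le N^{-c}$. Integrating separately over $[0,u_0]$ and $[u_0,\infty)$ gives $\mathbb EX^+\ge\mathbb EX'-N^{-c}$.

The map $(\sigma_x)\mapsto\mathbb EX'$ is convex and symmetric, so $\mathbb EX'\ge\bar\sigma\alpha_{|A|}$. Finally, $(\max_A\Phi)^+\ge\sqrt R\,X^+$, while Cauchy–Schwarz gives $\mathbb E(\max_A\Phi)^-\le\mathbb P(X\le0)^{1/2}\le N^{-c}$. ∎

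The next lemma loses a power of $\log N$ in the number of vertices, but needs no degree bound. It also holds for weighted graphs.

**Lemma 2.2.** *Suppose that at least $\eta N$ vertices have $v_x\ge v>m$. Then there is a set of $n\ge N\beta^{-5}$ vertices with pairwise resistances at least $2(v-m)$, and $\mathbb E\max\Psi\ge\sqrt{v-m}\,\alpha_n$.*

*Proof.* By (2.1), each $x$ has at most $m^{-2}$ vertices $y$ with $g(x,y)>m$. Among the given vertices, greedily select $n\ge\eta N/(1+m^{-2})$ with $g(x,y)\le m$ for all distinct pairs. Now apply (2.2) and Sudakov–Fernique. ∎

For upper bounds we use the following.

**Lemma 2.3.** *Let $Y=Y^{(N)}$ be centred Gaussian vectors with uniformly bounded variances, and let $M_N=a_N(\max Y-a_N)$. Suppose that for some $\lambda>0$ and every $t$,*

$$\limsup_N\sum_x\mathbb P(Y_x>a_N+tb_N)\le\lambda e^{-t}.$$

*Then $(M_N^+)$ is uniformly integrable. If the covariances are nonnegative, then also $\limsup\mathbb EM_N\le\gamma+\log\lambda$.*

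*Proof.* Let $K$ bound the variances. Shifting the Gaussian density and using $a_Nb_N=1$ gives $\mathbb P(Y_x>a_N+tb_N)\le e^{-t/K}\mathbb P(Y_x>a_N)$ for $t\ge0$. So $M_N$ has a uniform exponential upper tail. If the covariances are nonnegative, Slepian's inequality gives $\liminf\mathbb P(M_N\le t)\ge\exp(-\lambda e^{-t})$. Write

$$\mathbb EM_N=\int_0^\infty\mathbb P(M_N>t)\,dt-\int_{-\infty}^0\mathbb P(M_N\le t)\,dt,$$

and apply the reverse Fatou lemma to the first integral and Fatou's lemma to the second. ∎

## 3. Extrema on a graph assembled from regular trees

As in [9], we join a sparse set of vertices to a common hub. To lower the maximum, we also arrange that every vertex of the regular part is close to this set. In this section $N$ need not be even.

Let $N/\beta\le k\le N$, and let $\ell\ge0$ be minimal with $q^\ell\ge N/k$. Then $\ell=O(\log\beta)$ and $\rho^\ell\ge\rho k/N$. The ball of radius $j$ in the $r$-regular tree has $n_j\in[q^j,3q^j]$ vertices and $rq^j$ outgoing edges. Put $\Lambda=\lceil(\log\beta)^2\rceil$.

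By Erdős and Sachs [4], for all $D,h\ge3$ there is a $D$-regular graph of girth at least $h$ with at most $4D^h$ vertices. Take $D=rq^\ell$ and $h=2\Lambda+1$. Replace each vertex by a copy of the tree ball of radius $\ell$, called a *block*, using the original edges as its outgoing edges. The resulting graph $H$ is $r$-regular and has $N^{o(1)}$ vertices. Its girth is at least $2\Lambda+1$, because a cycle of $H$ projects to a closed trail of the original graph.

Take $\lfloor(N-1)/|H|\rfloor$ copies of $H$ and join the centre of every block to a new vertex $o$. Then attach leaves to $o$ until there are $N$ vertices; at most $N^{o(1)}$ leaves are needed. Call this graph $G_{N,k}$. It has at most $rN/2+N/n_\ell\le rN/2+k$ edges.

**Theorem 3.1.** *Let $c_0=R/(1+R)$. Uniformly for $N/\beta\le k\le N$, every vertex $x$ at depth $j$ in its block satisfies*

$$\mathcal R(x,o)\le R(1-c_0\rho^{2j})+o(1/\beta). \tag{3.1}$$

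*Moreover, $\mathbb EM(G_{N,k})\le\gamma-c(s+s^2)+o(1)$.*

*Proof.* Work in the copy of $H$ containing $x$, with Laplacian $L_H$. Define

$$f_x(y)=R\big(\rho^{d_H(x,y)}-\rho^\Lambda\big)^+.$$

By the girth bound, $L_Hf_x=\mathbf 1_x-\mu_x$, where $\mu_x$ is the uniform probability vector on the sphere of radius $\Lambda$ about $x$. Note that $\|\mu_x\|_2^2\le\rho^\Lambda$.

Let $z$ be the centre of the block of $x$, let $t=c_0\rho^j$, and put $f=f_x-tf_z$. Both $\langle f_x,L_Hf_x\rangle$ and $\langle f_z,L_Hf_z\rangle$ are at most $R$, and

$$\langle f_z,L_Hf_x\rangle=f_z(x)-\langle f_z,\mu_x\rangle\ge R\rho^j-2\rho^{\Lambda-\ell}.$$

Therefore

$$\langle f,L_Hf\rangle+t^2\le R-2tR\rho^j+(1+R)t^2+o(1/\beta)=R(1-c_0\rho^{2j})+o(1/\beta).$$

Let $\varphi$ be a function on $G_{N,k}$ with $\varphi(o)=0$ and $\langle\varphi,L\varphi\rangle\le1$. Then

$$\varphi(x)=\langle f,L_H\varphi\rangle+t\varphi(z)+\langle\mu_x-t\mu_z,\varphi\rangle .$$

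Since $\langle\varphi,L_H\varphi\rangle+\varphi(z)^2\le1$, the first two terms sum to at most $(\langle f,L_Hf\rangle+t^2)^{1/2}$. Each vertex of a block reaches $o$ through that block in at most $\ell+1$ steps, so $\|\varphi\|_2^2\le(\ell+1)n_\ell$. The last term is therefore $o(1/\beta)$. As $\mathcal R(x,o)=\sup_\varphi\varphi(x)^2$, this proves (3.1).

The field $Y=(\Psi-\Psi(o))/\sqrt R$ has variances $\mathcal R(x,o)/R$. Its covariances are nonnegative, being a multiple of the Green function of the walk killed at $o$. The leaves contribute $o(1)$ to the sum in Lemma 2.3. By passing to subsequences, it suffices to treat two cases.

*Case $s\ge1$.* Let $\zeta=(1-c_0\rho^{2\ell})^{1/2}$. By (3.1) and (2.4), Lemma 2.3 applies to $Y/\zeta$ with $\lambda=1$. Hence

$$\mathbb EM(G_{N,k})\le\gamma-(1-\zeta)a_N^2+o(1)\le\gamma-cs^2+o(1).$$

*Case $s\le1$ and $s\to s_\infty$.* Let $j=\lfloor\log_q\sqrt\beta\rfloor$, so that $j\le\ell$. In each block, a proportion $n_j/n_\ell\ge\rho^2s/3$ of the vertices have depth at most $j$. At these vertices the variance of $Y$ is at most $1-(c_0-o(1))/\beta$, and elsewhere in the block it is at most $1+o(1/\beta)$. By (2.4), Lemma 2.3 applies with

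$$\lambda=1-\tfrac13\rho^2s_\infty(1-e^{-c_0}).$$

This gives $\mathbb EM(G_{N,k})\le\gamma-cs+o(1)$. ∎

## 4. Extrema on arbitrary graphs

### 4.1 The massive Green function

We start with two local relations, stated for general conductances.

**Lemma 4.1.** *For every vertex $x$, and for every edge $e=xy$,*

$$\sum_{e=xy}c_e\big(v_x-g(x,y)\big)=1-mv_x, \tag{4.1}$$

$$g(x,y)\ge c_e\big(v_xv_y-g(x,y)^2\big). \tag{4.2}$$

*The sum in (4.1) is over the edges at $x$.*

*Proof.* Put $Q=L+mI$. Identity (4.1) is the $(x,x)$ entry of $Qg=I$.

For (4.2), let $W=V\setminus\{x,y\}$. The inverse of the restriction of $g$ to $\{x,y\}$ is a Schur complement of $Q$. Comparing off-diagonal entries gives

$$-\frac{g(x,y)}{v_xv_y-g(x,y)^2}=Q_{xy}-Q_{xW}Q_{WW}^{-1}Q_{Wy}\le-c_e,$$

because $Q_{WW}^{-1}$ has nonnegative entries and $Q_{xW},Q_{Wy}$ have nonpositive entries. ∎

Summing (4.1) over $x$ gives a massive version of Foster's identity. We use it to show that a graph with few large variances has few defects, and then estimate the influence of each defect.

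**Proposition 4.2.** *There is $C_0=C_0(r)$ with the following property. Let $G$ be unweighted with at most $rN/2+k$ edges, where $0\le k\le N$, and put $\delta=k/N+\eta$. Then at least one of the following holds.*

(i) *More than $\eta N$ vertices have $v_x>R+\eta$.*

(ii) *For every $\tau\in(0,1]$ there are a set $A$ of vertices of degree at most $r$, and numbers $w_x\in[0,\tau]$, such that*

$$R(1-w_x-2m)\le v_x\le1\quad(x\in A),\qquad\frac{|A|}N\ge1-\frac{C_0\delta}{\sqrt\tau},\qquad\frac1N\sum_{x\in A}w_x\le C_0\delta\sqrt\tau .$$

*Proof.* Let $B=\{x:v_x>R+\eta\}$ and assume $|B|\le\eta N$.

*Step 1: an inequality for each edge.* Put $t_x=\min(v_x,R)$. On $[0,R]^2$ define

$$\phi(t,t')=t-\tfrac12\big(\sqrt{1+4tt'}-1\big),\qquad F(t,t')=\phi(t,t')+\phi(t',t).$$

Then $0\le\phi(t,t')\le t$. On each edge, (4.2) gives $g(x,y)+g(x,y)^2\ge t_xt_y$. Hence, by (4.1),

$$1-m\le\sum_{e=xy}\big(\phi(t_x,t_y)+\eta\big)\qquad(x\notin B). \tag{4.3}$$

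The function $F(\cdot,t')$ is strictly convex for $t'>0$ and strictly increasing for $t'=0$. By symmetry, every maximiser of $F$ is a corner of the square. The corner values are

$$F(0,0)=0,\qquad F(R,0)=F(0,R)=R,\qquad F(R,R)=2R(1-\rho)=2/r.$$

Now $R\le2/r$, with equality only for $r=3$. Thus $\max F=2/r$. The maximisers are $(R,R)$ and, when $r=3$, also $(R,0)$ and $(0,R)$.

Summing (4.3) and using $\phi\ge0$ gives $\sum_{xy\in E}F(t_x,t_y)\ge N-C\eta N$. Therefore

$$\sum_{xy\in E}\big(2/r-F(t_x,t_y)\big)\le C\delta N, \tag{4.4}$$

and every summand is nonnegative.

*Step 2: there are few defects.* Call $x$ *high* if $t_x\ge R-\varepsilon$ and *low* if $t_x\le\varepsilon$. Here $\varepsilon=\varepsilon(r)\in(0,R/2)$ is so small that:

- (a) $\phi(t,t')\le1/r+1/r^2$ whenever $t,t'\ge R-\varepsilon$;
- (b) if $r=3$, then $F(t,t')\le2/3-t/4$ whenever $t\le\varepsilon$ and $t'\ge R-\varepsilon$.

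Condition (a) can be met because $\phi(R,R)=1/r$. Condition (b) can be met because, for $r=3$, we have $F(0,t')\le2/3$ and $\partial_tF(0,R)=-1/3$.

Call an edge *tight* if both ends are high, or if $r=3$ and it has one high and one low end. By compactness, every other edge contributes at least $c$ to (4.4). So the set $V_0$ of vertices outside $B$ whose edges are all tight has size at least $N-C\delta N$. Each vertex of $V_0$ is high or low.

A low vertex $x\in V_0$ can exist only when $r=3$. By (4.1) and (b), it satisfies

$$1-m\le t_x\deg x\le4\sum_{e=xy}\big(2/3-F(t_x,t_y)\big).$$

By (4.4), there are at most $C\delta N$ such vertices.

Let each tight edge divide two units of charge equally among its high ends. Every high $x\in V_0$ receives at least $r$ units. Indeed, an edge giving $x$ one unit has $\phi(t_x,t_y)\le1/r+1/r^2$, and an edge giving it two units has $\phi(t_x,t_y)\le2/r$. With at most $r-1$ units, (4.3) would give $1-m\le1-r^{-2}+r\eta$, which is false for large $N$.

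The total charge is at most $rN+2k$. Hence the set $U$ of high vertices of $V_0$ receiving exactly $r$ units satisfies

$$|U|\ge N-C\delta N,$$

and the charge received outside $U$ is at most $C\delta N$. Let $\mathcal D$ consist of the vertices of $U$ with a high neighbour outside $U$. Each edge to such a neighbour delivers one unit outside $U$, so $|\mathcal D|\le C\delta N$.

Vertices of $U$ have degree at most $r$. For $y\in U$, let $i_y$ and $j_y$ count its edges into $U$ and out of $U$. If $y\notin\mathcal D$, then $i_y+2j_y=r$, and $j_y=0$ unless $r=3$. Since $1/(1-\rho)\le2$, with equality for $r=3$,

$$i_y+\frac{j_y}{1-\rho}\le r+r\mathbf 1_{\mathcal D}(y)\qquad(y\in U). \tag{4.5}$$

*Step 3: the influence of a defect.* Let $d_U$ be the distance in the subgraph induced by $U$. Fix $x\in U$ and put $f(y)=\rho^{d_U(x,y)}$, with $f=0$ outside the component of $x$ in $U$.

A vertex $y\ne x$ of this component has a neighbour where $f$ equals $f(y)/\rho$. At all its other neighbours in $U$ we have $f\ge\rho f(y)$. Using $1+1/\rho=r$, we get

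$$Lf(y)\le f(y)\big[1-\rho^{-1}+(i_y-1)(1-\rho)+j_y\big]=(1-\rho)f(y)\Big[i_y+\frac{j_y}{1-\rho}-r\Big].$$

At $y=x$, the final bound holds without the term $-r$. By (4.5),

$$\langle f,Lf\rangle\le\frac{1+w_x}R,\qquad w_x:=\sum_{z\in\mathcal D}\rho^{2d_U(x,z)}.$$

Spheres of radius $j\ge1$ in $U$ have at most $rq^{j-1}$ vertices, so $\|f\|_2^2\le3$. By Cauchy–Schwarz, $1=f(x)^2\le v_x\langle f,(L+mI)f\rangle$. Hence

$$v_x\ge\frac R{1+w_x+3Rm}\ge R(1-w_x-2m).$$

Splitting the following sum at $q^j=\tau^{-1/2}$ gives

$$\sum_{x\in U}\min(w_x,\tau)\le|\mathcal D|\sum_{j\ge0}2q^j\min(q^{-2j},\tau)\le C\delta N\sqrt\tau .$$

Thus $A=\{x\in U:w_x\le\tau\}$ satisfies (ii). ∎

### 4.2 Proof of the main result

*Proof of Theorem 1.1.* We begin with the lower bound. Put

$$\delta=k/N+\eta,\qquad\sqrt\tau=\beta^{-1/2}+2C_0\delta. \tag{4.6}$$

Choose $\delta_0=\delta_0(r)>0$ such that $k\le\delta_0N$ implies $\tau+2m\le\varepsilon_0$ for large $N$. If $k>\delta_0N$, then $\mathbb E\max\Psi\ge0$ gives $\mathbb EM(G)\ge-2\beta\ge\gamma-Cs^2$. So assume $k\le\delta_0N$ and apply Proposition 4.2.

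In case (i), Lemma 2.2 and (2.3) give

$$\mathbb EM(G)\ge c\eta\beta-C\log\beta\longrightarrow\infty.$$

In case (ii), (4.6) ensures that $|A|\ge N/2$. Apply Theorem 2.1 with $\sigma_x=1-w_x-2m$. By (2.3) and $a_N\alpha_{|A|}\le2\beta$,

$$\begin{aligned}\mathbb EM(G)&\ge\gamma+\log(|A|/N)-2\beta(1-\bar\sigma)-o(1)\\&\ge\gamma-\frac{2C_0\delta}{\sqrt\tau}-4C_0\beta\delta\sqrt\tau-o(1)\\&\ge\gamma-C(\delta\sqrt\beta+\delta^2\beta)-o(1).\end{aligned}$$

Since $\delta\sqrt\beta=s+\beta^{-1/4}$, the lower bound follows. It did not use the parity of $N$.

Next consider $\mathcal G_N$. By [8, Theorem 1.1 and Section 4.2], there are sets $\Omega_N$ of $r$-regular graphs, of probability $1-o(1)$, along which:

- $M$ converges in law to the standard Gumbel distribution;
- the variances of $Y=\Psi/\sqrt R$ are bounded;
- these variances equal $1+O(N^{-c})$ outside a set of vertices that contributes $o(1)$ to $\sum_x\mathbb P(Y_x>a_N+tb_N)$, for each fixed $t$.

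By Lemma 2.3, $M^+$ is uniformly integrable along $\Omega_N$, so $\limsup\mathbb EM\le\gamma$. Together with the lower bound, this proves $\mathbb EM(\mathcal G_N)\to\gamma$ in probability.

This also proves the upper bound for $k<N/\beta$, where $s=o(1)$. For $k\ge N/\beta$, the upper bound is Theorem 3.1. ∎

**Remark 4.3.** The additional maximisers of $F$ for $r=3$ correspond to actual graphs. For odd $N$, take $(N-1)/2$ triangles sharing a vertex $o$. This graph has fewer than $3N/2$ edges, and $\mathcal R(x,o)=2/3=R$ for every $x\ne o$. By Lemma 2.3 and the lower bound, $\mathbb EM\to\gamma$. It therefore ties with the random cubic graph on the Gumbel scale.

### 4.3 The cover time

*Proof of Theorem 1.2.* Let $k\le\delta_0N$ and choose $\tau$ as in (4.6). In either case of Proposition 4.2, Lemma 2.2 provides a set $S$ of $n\ge N\beta^{-5}$ vertices with pairwise resistances at least

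$$R_*=2R\big(1-C(k/N)^2-C/\beta\big).$$

We use the random ordering argument of Matthews [11]. By Tetali's formula [13], the expected hitting time of $y$ from $x$ is

$$|E|\,\mathcal R(x,y)+\pi(y)-\pi(x),\qquad\pi(y):=\tfrac12\sum_z\deg(z)\,\mathcal R(y,z).$$

Start the walk at a vertex $x_0$ minimising $\pi$ on $S$. Let $x_1,\dots,x_{n-1}$ be an independent uniform ordering of the rest of $S$. Let $T_j$ be the first time at which $x_0,\dots,x_j$ have all been visited, and let $Z_j$ be the position at that time.

The event that $x_j$ is unvisited at time $T_{j-1}$ has probability $1/j$. On this event $Z_j=x_j$, and otherwise $T_j=T_{j-1}$. The strong Markov property gives

$$\mathbb E(T_j-T_{j-1})\ge|E|R_*/j+\mathbb E\big(\pi(Z_j)-\pi(Z_{j-1})\big).$$

The last terms telescope, and their sum is nonnegative by the choice of $x_0$. For $k/N$ small we have $R_*>0$, and hence

$$t_{\rm cov}(G)\ge|E|R_*\log n\ge\frac{r-1}{r-2}\Big(N+\frac{2k}r\Big)\Big(1-C\frac{k^2}{N^2}-\frac C\beta\Big)(\beta-5\log\beta).$$

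Taking $\delta_1$ small enough proves the claim. ∎

### 4.4 Weighted graphs

*Proof of Theorem 1.3. Lower bound.* Fix $v>0$ and suppose that $B=\{x:v_x>v\}$ has at most $\eta N$ elements. We show that $v\ge\kappa(d)-o(1)$. Lemma 2.2, applied with any fixed $v<\kappa(d)$, then gives the lower bound.

For an edge $e=xy$, put $p_{x,e}=c_e(v_x-g(x,y))>0$, and abbreviate $p=p_{x,e}$ and $p'=p_{y,e}$. Inequality (4.2) becomes

$$c_eg(x,y)(1-p-p')\ge pp'.$$

In particular $p+p'<1$. Now reset $p_{x,e}$ to zero whenever $x\in B$, which preserves both inequalities. Then

$$2c_ev\ge p+p'+J(p,p'),\qquad J(p,p'):=|p-p'|+\frac{2pp'}{1-p-p'}.$$

This is trivial if $p=p'=0$. Otherwise, if $p\ge p'$, then $x\notin B$ and it follows from $c_ev\ge c_ev_x=p+c_eg(x,y)$.

By (4.1), $\sum_ep_{x,e}\in[1-mv,1]$ for $x\notin B$. Summing over the edges gives

$$v\ge1-o(1)+\frac1N\sum_eJ(p,p'). \tag{4.7}$$

*Case $2\le d\le4$.* Fix $P=p+p'$. Then $J$ is a concave function of $|p-p'|\in[0,P]$, with endpoint values $P^2/(2-2P)$ and $P$. Both are at least $(3P-1)/2$, the first because $(2P-1)^2\ge0$. So (4.7) gives

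$$v\ge5/2-d/4-o(1)=\kappa(d)-o(1).$$

*Case $d\ge4$.* Let $\omega(p)=p^2/(1-2p)$ for $p\le1/3$ and $\omega(p)=p$ for $p\ge1/3$. We claim that

$$J(p,p')\ge\omega(p)+\omega(p'). \tag{4.8}$$

Assume $p\ge p'$. If $p\le1/3$, put $a=1-2p$ and $b=1-2p'$, so that $1/3\le a\le b$. Then

$$\omega(p)+\omega(p')-\frac{2pp'}{1-p-p'}=\frac{(1+ab)(b-a)^2}{4ab(a+b)}.$$

This is at most $(b-a)/2=p-p'$ provided $1/a-3a\le b+1/b$. That holds because the left side is at most $2$ and the right side is at least $2$.

If $p\ge1/3$, then (4.8) reads $2pp'/(1-p-p')\ge p'+\omega(p')$. For $p'\le1/3$, this follows from the case $p=1/3$ by monotonicity in $p$. For $p'\ge1/3$, it follows from $1-p-p'\le p$. This proves (4.8).

Next, if $p_1,\dots,p_j\ge0$ sum to one, then

$$\sum_i\omega(p_i)\ge\nu(j):=\begin{cases}(7-j)/6,&j\le4,\\1/(j-2),&j\ge4.\end{cases} \tag{4.9}$$

If all $p_i<1/3$, then $j\ge4$ and this is Jensen's inequality. Otherwise one term satisfies $\omega(p_i)=p_i\ge1/3$. All terms satisfy $\omega(p)\ge p-1/6$, since $3p^2-4p/3+1/6>0$. The sum is then at least $\max\{1/3,(7-j)/6\}\ge\nu(j)$.

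The function $\omega$ is Lipschitz, so (4.9) holds up to $O(mv)$ at each $x\notin B$, with $j=\deg x$. The linear interpolation of $\nu$ is convex, decreasing and at most one. Hence (4.7) and (4.8) give

$$v\ge1+\nu(d)-o(1)=\kappa(d)-o(1).$$

*Upper bound.* For $d=2$, a star with equal weights attains the bound. For $d>2$, fix a non-integer $d'\in(2,d)$. Write $d'=\lambda_1r_1+\lambda_2r_2$ as a convex combination of consecutive elements of $\{2,4,5,6,\dots\}$. Choose $N_i\sim\lambda_iN$ with $N_1+N_2=N+1$.

If $r_i=2$, take a star on $N_i$ vertices with unit conductances. Otherwise take the graph of Section 3 with degree $r_i$, $N_i$ vertices and $k=N_i/\log N_i$, and give each edge conductance $\frac{r_i-1}{r_i(r_i-2)}$. Identify the two hubs.

The resulting network has at most $dN/2$ edges for large $N$, and total conductance $(\kappa(d')+o(1))N/2$. By (3.1), the resistance to the hub is at most $1+o(1)$, except at $N^{o(1)}$ vertices where it is bounded. The Gaussian union bound for the field pinned at the hub gives an expected maximum of at most $(1+o(1))\sqrt{2\log N}$. Normalising the conductances multiplies the covariance by $\kappa(d')+o(1)$. Letting $d'\uparrow d$ completes the proof. ∎

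## References

[1] A. Chiarini, A. Cipriani, R. S. Hazra. Extremes of the supercritical Gaussian free field. *ALEA* 13 (2016).

[2] C. Cooper, A. Frieze. The cover time of random regular graphs. *SIAM J. Discrete Math.* 18 (2005).

[3] S. Das, R. S. Hazra. Extremal process of the zero-average Gaussian free field for $d\ge3$. *Statist. Probab. Lett.* 146 (2019).

[4] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg Math.-Natur. Reihe* 12 (1963).

[5] U. Feige. A tight lower bound on the cover time for random walks on graphs. *Random Structures Algorithms* 6 (1995).

[6] R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume* (1949).

[7] L. Hartung, A. Klippel. Second-order cover time of random regular graphs. arXiv:2610.26363.

[8] L. Hartung, A. Klippel, C. Mönch. Extremes of the zero-average Gaussian free field on random regular graphs. arXiv:2511.14026.

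[9] J. R. Johnson, M. Walters. Optimal resistor networks. arXiv:2206.08095.

[10] M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[11] P. Matthews. Covering problems for Markov chains. *Ann. Probab.* 16 (1988).

[12] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.* 91 (1991).

[13] P. Tetali. Random walks and the effective resistance of networks. *J. Theoret. Probab.* 4 (1991).
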